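# The Cross-Gain Threshold for Interference-Free Sum Capacity in $K$-user Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoding the interference achieves the sum capacity of the $K$-user Gaussian Interference Channel (GIC) when the cross gains satisfy multiple access conditions, which require gains exponentially large in $K$. We determine how far any coding scheme can relax these conditions. For real channels with $K\ge3$ users of equal power $P$, let $\tau$ be the least threshold such that every channel with all squared cross gains above $\tau$ has the interference-free sum capacity. We find $\tau$ within a factor $K^{30/(K-1)}$, which is independent of $P$ and tends to 1 as $K$ grows. For fixed $K$ and large $P$, $\tau$ has order $P^{K-1-1/(K-1)}$, whereas interference decoding needs order $P^{K-1}$. For arbitrary powers, we show that all but one of the $2^{K-1}-1$ decoding conditions at each receiver are implied by every sufficient condition that is monotone in the gain magnitudes.

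## I. Introduction

Carleial [2] showed that sufficiently strong interference costs no rate in the 2-user GIC. With equal powers $P$, squared cross gains of $1+P$ suffice. For $K$ users, Chaluvadi, Madhuri and Bhashyam [1] gave conditions for the sum capacity optimality of simple Han-Kobayashi (S-HK) schemes, in which each interferer is either decoded or treated as noise. When all interferers are decoded, their conditions ask for squared cross gains of order $P^{K-1}$.

A receiver only has to remove the total interference, so this requirement may look wasteful. For equal cross gains, lattice codes reduce it to $(1+P)^2/P$ for every $K$ [4]. Approximate capacity results are known for 3-user channels with a rational cross ratio [5] and for other symmetric channels [6]. Real interference alignment [7] covers almost all gains, but determines only the degrees of freedom. As far as we know, these ideas have not lowered the decoding threshold for all gains at once, and no converse has come close to that threshold.

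In this paper, we show that the best threshold valid for all real gains, for $K\ge3$ users of power $P$, is

$$\frac{1+P}{(K-1)P}\left[(1+P)^{K-1-\frac1{K-1}}-1\right]$$

up to a factor between $1$ and $K^{30/(K-1)}$. The threshold from [1] is the same expression with exponent $K-1$. Thus the exponent can be lowered by $1/(K-1)$ and by no more. For three users, the correct order is $P^{3/2}$ instead of $P^2$. The converse uses channels arbitrarily close to the symmetric channel. It also applies to groups of mutually decoding users within a general S-HK scheme, when the noisy-interference conditions of [1] hold strictly.

## II. Channel Model and Decoding Conditions

We consider the real GIC

$$y_i=x_i+\sum_{j\ne i}h_{ij}x_j+z_i,\qquad i\in[K]=\{1,\dots,K\}.\tag{1}$$

The gains $\mathbf H=(h_{ij})$ are constant and known to all nodes, $z_i\sim\mathcal N(0,1)$, and transmitter $i$ has power constraint $P_i>0$. User indices are taken modulo $K$. Logarithms are natural, and $\mathsf C(x)=\frac12\log(1+x)$.

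In an S-HK scheme, receiver $i$ treats the users in $I(i)$ as noise and decodes the remaining interferers $D(i)$. Let $Q_i=\sum_{j\in I(i)}h_{ij}^2P_j$. Suppose that, for some $\rho_i\in(0,1)$ and $\sigma_i=(1+Q_i)/\rho_i$, the following hold for all $i$:

$$\sum_{j:\,i\in I(j)}\frac{h_{ji}^2}{1+Q_j-\rho_j^2}\le\frac1{P_i+\sigma_i^2},\tag{2}$$

$$\sum_{j\in I(i)}h_{ij}^2\sigma_j^2\le1-\rho_i^2,\tag{3}$$

$$\sum_{j\in\mathcal J}\mathsf C\Big(\frac{P_j}{1+Q_j}\Big)\le\mathsf C\Big(\frac{\sum_{j\in\mathcal J}h_{ij}^2P_j}{1+P_i+Q_i}\Big)\quad\forall\mathcal J\subseteq D(i).\tag{4}$$

Then, by [1, Thm. 1],

$$C_{sum}=\sum_i\mathsf C\Big(\frac{P_i}{1+Q_i}\Big).\tag{5}$$

Our subject is the decoding conditions (4). We first take every $I(i)$ empty, so that (2) and (3) hold trivially. Let $C_i=\mathsf C(P_i)$, and call a channel *interference-free* if $C_{sum}=\sum_iC_i$. Define the *deficits*

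$$\Delta_i(\mathcal J)=\sum_{j\in\mathcal J}C_j-\mathsf C\Big(\frac{\sum_{j\in\mathcal J}h_{ij}^2P_j}{1+P_i}\Big),\qquad\Delta_i=\Delta_i([K]\setminus\{i\}).\tag{6}$$

Conditions (4) say that no deficit is positive.

For equal powers $P$, let $\tau(K,P)$ be the infimum of all $t>0$ such that every channel with $\min_{i\ne j}h_{ij}^2\ge t$ is interference-free. Put

$$m=K-1,\qquad\kappa=m-\frac1m,\qquad T(r)=\frac{1+P}{mP}\big[(1+P)^r-1\big].\tag{7}$$

Since $(1+P)^r$ is convex in $r$, (4) holds whenever all $h_{ij}^2\ge T(m)$. Hence $\tau\le T(m)$, as also noted in [4].

## III. Sum Capacity Results

Theorem 1 is the main result. It follows from a converse for arbitrary powers in Theorem 2 and a coding scheme for arbitrary gains in Theorem 3.

**Theorem 1.** *For every $K\ge3$ and $P>0$,*

$$T(\kappa)\le\tau(K,P)\le\min\big\{T(m),\;K^{30/m}\,T(\kappa)\big\}.\tag{8}$$

*In particular, $\tau=\Theta\big(P^{K(K-2)/(K-1)}\big)$ as $P\to\infty$ with $K$ fixed, and $\tau/T(\kappa)\to1$ as $K\to\infty$, uniformly in $P$.*

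For the converse, we start from gains of product form, for which one lattice can be aligned at all receivers. We then perturb one gain per receiver, each on a different scale.

**Theorem 2.** *Let $K\ge3$, let the powers be arbitrary, and let $\mathbf H^0$ have cross gains $h_{ij}=\alpha_i\beta_j\ne0$. Obtain $\mathbf H^\epsilon$ by multiplying $h_{k,k+1}$ by $1+\epsilon^{2k}$ for $k=1,\dots,K$. If $\mathbf H^\epsilon$ is interference-free for a sequence $\epsilon\downarrow0$, then the deficits of $\mathbf H^0$ satisfy, for all $i$,*

$$\sum_{k\ne i}\max\{\Delta_k,0\}\le C_i,\tag{9}$$

$$\Delta_i(\mathcal J)\le0\quad\forall\mathcal J\subseteq[K]\setminus\{i,i+1\}.\tag{10}$$

*Proof.* The full proof is in Appendix A. In outline, a receiver operating at capacity can reconstruct its total interference to any fixed accuracy. A positive deficit $\Delta_k$ means that this total leaves at least $\Delta_k$ nats per channel use of uncertainty about the codewords. We show that $\sum_j\beta_jx_j$ must reveal that much information at resolution $\epsilon^{2k}$. These resolutions are well separated, so the $K$ contributions add, which leads to (9). ∎

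**Corollary 1.** *Let $K\ge3$. Suppose that every channel $\mathbf H'$ with $|h'_{ij}|\ge|h_{ij}|$ for all $i\ne j$ is interference-free. Then $\mathbf H$ satisfies $\Delta_i(\mathcal J)\le0$ for every $i$ and every proper subset $\mathcal J$ of $[K]\setminus\{i\}$.*

*Proof.* Relabel the users so that $i+1\notin\mathcal J$. Take $\alpha_i=\beta_i=1$ and $\beta_j=|h_{ij}|+\eta$ for $j\ne i$, where $\eta>0$. Take the other $\alpha_k$ so large that $\alpha_k\beta_j\ge|h_{kj}|$. Every $\mathbf H^\epsilon$ is then interference-free. Apply (10) and let $\eta\to0$. ∎

Thus only one inequality per receiver can be relaxed in a monotone condition. The next theorem shows that, at high power, it can be relaxed at all receivers simultaneously.

**Theorem 3.** *Let $K\ge3$, and let all powers equal $P\ge K^{20}$. A channel is interference-free if $h_{ij}^2\ge t$ for all $i\ne j$, where*

$$\frac{mtP}{1+P}\ge K^{28/m}(1+P)^\kappa.\tag{11}$$

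*Proof.* The full proof is in Appendix B. In each block of $m$ channel uses, each user sends $m$ integer streams, one associated with each other receiver. The $m$ streams associated with receiver $k$ satisfy one linear relation there, so this receiver sees $m^2-1$ interfering streams instead of $m^2$. This accounts for $\kappa=(m^2-1)/m$. The streams form the private part of a Han-Kobayashi code [3]. The common part is chosen to make the channel input exactly Gaussian, so no rate is lost. ∎

*Proof of Theorem 1.* (Achievability) Let $P\ge K^{20}$. Then

$$K^{-2/m}\le\frac m{m+2}\le1-(1+P)^{-\kappa},$$

so $t=K^{30/m}T(\kappa)$ satisfies (11). If $P<K^{20}$, concavity of $r\mapsto1-(1+P)^{-r}$ gives

$$\frac{T(m)}{T(\kappa)}\le(1+P)^{1/m}\,\frac m\kappa\le K^{21/m}K^{1/m},$$

and the bound $\tau\le T(m)$ suffices.

(Converse) Let $t>\tau$, and apply Theorem 2 with $\alpha_i=1$ and $\beta_j=\sqrt t$. All the $\Delta_k$ are equal, so (9) gives

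$$m\,\mathsf C(P)-\mathsf C\Big(\frac{mtP}{1+P}\Big)\le\frac{\mathsf C(P)}m.$$

This is $t\ge T(\kappa)$. ∎

Channels that are not interference-free form an open set (Appendix A). Therefore, $\tau$ does not change if "every channel" is replaced by "almost every channel" in its definition.

### A. Schemes that treat some interference as noise

**Theorem 4.** *Consider an S-HK scheme for which (3) holds and (2) holds strictly for all $i$. Let $\mathcal G$ be a set of users with $\mathcal G\setminus\{i\}\subseteq D(i)$ for all $i\in\mathcal G$. If the sum capacity equals (5), then the GIC on $\mathcal G$ with powers $P_i/(1+Q_i)$ and gains $h_{ij}\sqrt{(1+Q_j)/(1+Q_i)}$ is interference-free.*

*Proof.* See Appendix C. ∎

The decoding conditions of this smaller GIC are exactly (4) for $i\in\mathcal G$ and $\mathcal J\subseteq\mathcal G\setminus\{i\}$. Also, (2) and (3) do not involve the gains inside $\mathcal G$. Hence Corollary 1 carries over when $|\mathcal G|\ge3$. If (5) remains the sum capacity for all gains inside $\mathcal G$ of at least the given magnitudes, then (4) holds for all $i\in\mathcal G$ and $\mathcal J\subsetneq\mathcal G\setminus\{i\}$.

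### B. Size of the rate loss

Theorem 2 concerns exact capacity, and the loss on its channels can be small. A larger perturbation shows that exponential gains are also needed to come close to the interference-free rates.

**Result 1.** *Let $K\ge3$, and let all powers equal $P$. Let $h_{k,k+1}=g+\sqrt2$ for $2\le k\le K-1$, and let all other cross gains equal $g>0$. Then*

$$K\mathsf C(P)-C_{sum}\ge\frac{K-2}4\log\frac{1+P}3-\frac14\log(1+mg^2).\tag{12}$$

*Proof.* See Appendix D. ∎

If $g^2=P^r$ with $r<K-2$, the loss is unbounded in $P$. If $P>2$ is fixed and $g$ is subexponential in $K$, the loss is linear in $K$.

### C. Relation with existing results

With $\mathrm{SNR}=P$ and $\mathrm{INR}=h^2P$, the threshold in Theorem 1 lies at $\mathrm{INR}\asymp\mathrm{SNR}^{K-1/(K-1)}$. Interference decoding [1], [4] gives the exponent $K$. Two-user bounds show only that the exponent is at least 2, and the cooperative MIMO bound for a gain matrix of rank two gives $K/2$.

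Davoodi and Jafar [8] proved that the exponent $K$ is necessary for full generalized degrees of freedom when the transmitters know the gains only to finite precision. Our converse allows codes designed for the exact gains.

The symmetric channel with $(1+P)^2/P\le h^2<T(\kappa)$ is interference-free by [4]. By Theorem 2, an arbitrarily small *increase* of $K$ of its gains destroys this property. A different kind of sensitivity, that of the degrees of freedom at rational gains, was found in [9].

The reconstruction property in Lemma 1 is due to Bustin, Poor and Shamai [10], and our proof of it follows Polyanskiy and Wu [11]. The new step in the converse is the comparison of the $K$ receivers at separated resolutions. In the coding scheme, aligning one beam with a combination of several others follows Gou and Jafar [12]. The minimum distance estimates are in the style of [7], [13], with random beams in place of random gains. The use of one linear hash at all transmitters is due to Körner and Marton [14].

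## IV. Numerical Results

The table evaluates the thresholds on $h_{ij}^2$, in dB, at $P=10$.

| $K$ | Sufficient for equal gains [4] | Lower bound $T(\kappa)$ on $\tau$ | Upper bound $T(m)$ on $\tau$ |
|---|---|---|---|
| 3 | 10.8 | 12.9 | 18.2 |
| 4 | 10.8 | 23.4 | 26.9 |
| 6 | 10.8 | 43.4 | 45.5 |
| 10 | 10.8 | 83.4 | 84.6 |

For ten users, lattice codes lower the decoding threshold by about 74 dB when the gains are equal. No scheme can lower it by more than 1.2 dB for all gains. The constants in Theorem 3 have not been optimized, and that theorem improves on $T(m)$ only at very high power.

## V. Conclusions

For real $K$-user GICs with equal powers, we determined the cross-gain threshold that guarantees interference-free sum capacity, within a bounded factor that tends to 1 with $K$. The exponent in the decoding conditions of [1] can be lowered by exactly $1/(K-1)$. The exact constant for fixed $K$ remains open, as does a characterization of the individual channels that are interference-free.

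## Appendix A: Proof of Theorem 2

### Preliminaries

Signals are now vectors in $\mathbb R^n$, and $z$ is a standard Gaussian vector independent of everything else. Let $W_2$ be the quadratic Wasserstein distance. By [11, Cor. 4], if $\mathbb E\|u\|^2,\mathbb E\|u'\|^2\le nB$, then

$$|h(u+z)-h(u'+z)|\le7\sqrt{n(1+B)}\;W_2(u+z,u'+z).\tag{13}$$

Talagrand's inequality [15] states that $W_2^2(\nu,\gamma)\le2\sigma^2D(\nu\|\gamma)$ for $\gamma=\mathcal N(0,\sigma^2I)$.

Let $u,v$ be independent, with $\mathbb E\|u-\mathbb Eu\|^2\le nB$ and $\mathbb E\|v\|^2=O(n)$. The two inequalities give

$$h(u+z)\ge\tfrac n2\log2\pi e(1+B)-o(n)\ \Longrightarrow\ h(v+u+z)=h(v+\sqrt{1+B}\,z)+o(n).\tag{14}$$

Indeed, after centering, $u+z$ is within $o(n)$ of $\sqrt{1+B}\,z$ in divergence, and hence within $o(\sqrt n)$ in $W_2$. Adding $v$ does not increase $W_2$, so (13) applies.

Inequality (13) also shows that changing the gains by at most $\eta$ changes each $I(x_i;y_i)$ by $O(\eta n)$, uniformly over codes. The rates $I(x_i;y_i)/n$ are achievable by coding over blocks of length $n$. Hence $C_{sum}$ is continuous in $\mathbf H$, which proves the openness claim in Section III.

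Fix a small $\epsilon$ for which $\mathbf H^\epsilon$ is interference-free. Take codes with rates tending to $(C_1,\dots,C_K)$ and vanishing error probability. Let $x=(x_1,\dots,x_K)$ be the independent codewords, and let $v_k=y_k-x_k-z_k$. By Fano's inequality,

$$H(x_k)=nC_k+o(n),\quad I(x_k;y_k)=nC_k+o(n),\quad H(x_k\mid x_k+z)=o(n).\tag{15}$$

For a linear function $u$ of $x$, write $\langle u\rangle_\delta=u+\delta z$, with fresh noise for each observation. Let $U$ denote any collection of codewords and other such observations. We use two standard facts.

First, if some function of $U$ approximates $u$ with mean square error at most $nD$, the Gaussian maximum entropy bound gives

$$I(x;\langle u\rangle_\delta\mid U)\le\frac{nD}{2\delta^2}.\tag{16}$$

Second, for $\delta\le\delta'$, the I-MMSE relation [16] gives

$$\begin{aligned}L_u(\delta,\delta'\mid U)&:=H(x\mid U,\langle u\rangle_{\delta'})-H(x\mid U,\langle u\rangle_\delta)\\&=\frac12\int_{1/\delta'^2}^{1/\delta^2}\operatorname{mmse}(u\mid U,\sqrt\gamma\,u+z)\,d\gamma\ \le\ L_u(\delta,\delta').\end{aligned}\tag{17}$$

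Here $L_u(\delta,\delta')$ is the same quantity without $U$. The inequality holds because side information cannot increase the MMSE.

**Lemma 1.** *For every $k$, fixed $\delta\in(0,1]$ and $\mathcal J\subseteq[K]\setminus\{k\}$,*

$$L_{v_k}(\delta,1\mid U)=o(n),\tag{18}$$

$$H(x\mid x_{[K]\setminus\mathcal J},\langle v_k\rangle_1)\ge n\Delta^\epsilon_k(\mathcal J)-o(n),\tag{19}$$

*where $\Delta^\epsilon_k(\mathcal J)$ is the deficit of $\mathbf H^\epsilon$.*

*Proof.* By (15), $x_k$ satisfies the hypothesis of (14) with $B=P_k$. Therefore

$$\begin{aligned}I(x_k;y_k)&=h(\langle v_k\rangle_{\sqrt{1+P_k}})-h(\langle v_k\rangle_1)+o(n)\\&=nC_k-L_{v_k}(1,\sqrt{1+P_k})+o(n).\end{aligned}$$

So $L_{v_k}(1,\sqrt{1+P_k})=o(n)$. The MMSE is nonincreasing in $\gamma$, so it is $o(n)$ at $\gamma=1$, and uniformly for $\gamma\ge1$. Now (17) gives (18).

For (19), let $v$ be the part of $v_k$ due to the users in $\mathcal J$. Removing the other interferers cannot decrease $I(x_k;y_k)$, so

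$$h(v+z)\le h(x_k+v+z)-nC_k+o(n).$$

The maximum entropy bound, with the gains of $\mathbf H^\epsilon$, then gives

$$I(x_{\mathcal J};v+z)\le n\,\mathsf C\Big(\frac{\sum_{j\in\mathcal J}h_{kj}^2P_j}{1+P_k}\Big)+o(n).$$

Subtract this from $H(x_{\mathcal J})=n\sum_{j\in\mathcal J}C_j+o(n)$. ∎

### Comparing the receivers

Let $s=\sum_j\beta_jx_j$. For $k=1,\dots,K$,

$$v_k/\alpha_k+\beta_kx_k-s=\epsilon^{2k}\beta_{k+1}x_{k+1}.\tag{20}$$

Put $\delta_k=\epsilon^{2k+1}$ for $0\le k\le K$, and $\delta=\delta_K$. Write $A\lesssim B$ if $A\le B+c\epsilon^2n+o(n)$, where $c$ depends only on $K$, the powers and the $\alpha_i,\beta_j$. The $o(n)$ term may depend on $\epsilon$.

For small $\epsilon$, (20) and (15) imply the following.

$(*)$ Given $x_k$ and observations of $s$ and $v_k$ with noise levels $O(\delta_k)$, the entropy of $x_{k+1}$ is $o(n)$.

This is because these data give $x_{k+1}$ in Gaussian noise of variance $O(\epsilon^2)\le1$.

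*Step 1: one codeword and a fine observation of $s$ nearly determine $x$.* Let $U=(x_k,\langle s\rangle_\delta)$. By $(*)$ and then (18),

$$H(x_{k+1}\mid U)\le I(x;\langle v_k\rangle_\delta\mid U)+o(n)\le I(x;\langle v_k\rangle_1\mid U)+o(n).$$

By (20), $U$ determines $v_k$ with mean square error $O(\epsilon^2)n$. So the right side is $\lesssim0$ by (16). Applying the chain rule around the cycle of users gives

$$H(x\mid x_k,\langle s\rangle_\delta)\lesssim0\quad\text{for every }k.\tag{21}$$

*Step 2: proof of (10).* Let $U_k=(x_k,\langle v_k\rangle_{|\alpha_k|\delta})$. From $U_k$ and $x_{k+1}$ we can form $\langle s\rangle_\delta$ using (20). Hence (21) gives

$$H(x\mid U_k,x_{k+1})\lesssim0.\tag{22}$$

By (18), also $H(x\mid x_k,x_{k+1},\langle v_k\rangle_1)\lesssim0$. If $\mathcal J$ contains neither $k$ nor $k+1$, (19) now gives $\Delta_k^\epsilon(\mathcal J)\le c\epsilon^2$. Letting $\epsilon\downarrow0$ proves (10).

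*Step 3: each receiver contributes at its own scale.* Define

$$E_k=H(x\mid x_k,\langle v_k\rangle_1),\qquad F_k=H(x\mid\langle s\rangle_{\delta_k}).$$

By (17),

$$F_{k-1}-F_k\ge H(x\mid U_k,\langle s\rangle_{\delta_{k-1}})-H(x\mid U_k,\langle s\rangle_{\delta_k}).\tag{23}$$

By (20), $U_k$ determines $s$ with mean square error $O(\epsilon^{4k})n$, while $\delta_{k-1}^2=\epsilon^{4k-2}$. So (18) and (16) give

$$E_k\lesssim H(x\mid U_k)\lesssim H(x\mid U_k,\langle s\rangle_{\delta_{k-1}}).$$

The last entropy in (23) is $\lesssim0$ by $(*)$ and (22). Thus $E_k\lesssim F_{k-1}-F_k$. Summing over $k$ and using $F_K\ge0$, we get

$$\sum_{k=1}^KE_k\lesssim F_0.\tag{24}$$

*Step 4: proof of (9).* For any $i$,

$$\begin{aligned}F_0&\le H(x_i)+H(x\mid x_i,\langle s\rangle_{\delta_0})\\&\le H(x_i)+E_i+I(x;\langle v_i\rangle_1\mid x_i,\langle s\rangle_{\delta_0})\ \lesssim\ nC_i+E_i.\end{aligned}$$

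The last step uses (16), (20) and $\delta_0=\epsilon$. Together with (24), this gives $\sum_{k\ne i}E_k\lesssim nC_i$.

Finally, $E_k\ge n\max\{\Delta_k^\epsilon,0\}-o(n)$ by (19). Divide by $n$, let $n\to\infty$, and then let $\epsilon\downarrow0$ to obtain (9). ∎

## Appendix B: Proof of Theorem 3

Write $C=\mathsf C(P)$ and $N=m^2-1$. Let $h_i=(h_{ij})_{j\ne i}\in\mathbb R^m$, and put

$$M=\Big\lfloor\frac{\sqrt P}{K^{10}}\Big\rfloor\ge1,\qquad\lambda_i=\frac{\|h_i\|}{\sqrt{mt}}\ge1,\qquad M_i=\Big\lceil\frac M{\lambda_i}\Big\rceil.$$

With $\mu=\log M$ and $\mu_i=\log M_i$, we have

$$10\log K\le C-\mu\le\log(3K^{10}),\qquad\mu-\log\lambda_i\le\mu_i\le\mu.\tag{25}$$

### Aligned constellations

We will choose beams $\omega_{ij}\in\mathbb R^m$, $i\ne j$, such that

$$\sum_{j\ne i}h_{ij}\omega_{ij}=0\quad\text{for every }i.\tag{26}$$

Let the symbols $u_{ij}$ be independent and uniform on $\{0,\dots,M_i-1\}$. Define

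$$p_j=\sum_{i\ne j}u_{ij}\omega_{ij},\qquad w_k=\sum_{j\ne k}h_{kj}p_j.$$

By (26),

$$w_k=\sum_{i\ne k}\sum_{j\ne i,k}u_{ij}\,h_{kj}\omega_{ij}+\sum_{j\ne k,k+1}(u_{kj}-u_{k,k+1})\,h_{kj}\omega_{kj}=:\Omega_kd_k.\tag{27}$$

Here $d_k$ lists the $m(m-1)+(m-1)=N$ integer coefficients, all in $(-M,M)$. The columns of $\Omega_k$ are the corresponding vectors $h_{kj}\omega_{ij}$.

The coefficients in the second sum are unchanged by a common shift of $(u_{kj})_j$. Shifting until the smallest entry is zero shows that they take at most $mM_k^{m-1}$ values. Hence

$$H(w_k)\le(m-1)\sum_{i=1}^K\mu_i+\log m.\tag{28}$$

**Lemma 2.** *Under (11), there are beams satisfying (26) such that, for all $j$ and $k$:*

*(a) $\|p_j\|^2\le P/m$ for all symbol values;*

*(b) $\|\sum_{i\ne j}d_i\omega_{ij}\|\ge6\sqrt m$ for all nonzero $d\in\mathbb Z^m$;*

*(c) $\|\Omega_kd\|\ge6\sqrt{m(1+P)}$ for all $d\in\mathbb Z^N$ with $0<\|d\|_\infty\le2M$.*

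*Proof.* Let $\Pi_i$ be the orthogonal projection onto $h_i^\perp$, and let $G_1,\dots,G_K$ be independent $m\times m$ standard Gaussian matrices. Take $(\omega_{ij})_{j\ne i}$ to be the columns of $\lambda_iK^6G_i\Pi_i$. Then (26) holds.

For $a\in\mathbb R^m$, the vector $\sum_ja_j\omega_{ij}$ has independent centered Gaussian entries of variance $\lambda_i^2K^{12}\|\Pi_ia\|^2$. If some coordinate $a_l$ is zero, the Cauchy-Schwarz inequality gives $\langle a,h_i\rangle^2\le\|a\|^2(\|h_i\|^2-h_{il}^2)$. Therefore

$$\lambda_i^2K^{12}\|\Pi_ia\|^2\ge\lambda_i^2K^{12}\|a\|^2\frac{h_{il}^2}{\|h_i\|^2}\ge\frac{K^{12}\|a\|^2}m.\tag{29}$$

(a) We have $\|p_j\|\le\sum_{i\ne j}(M_i-1)\|\omega_{ij}\|$, and the right side has mean at most $m^{3/2}K^6M$. By Markov's inequality and a union bound over $j$, (a) fails with probability at most $m^2/K^3<1/4$.

(b) For fixed $j$, the $m$ vectors $\omega_{ij}$ are independent. By (29), their entries have variance at least $K^{12}/m$. Projecting on a normal to the span of the other $m-1$ vectors shows that $\omega_{ij}$ lies within $6\sqrt m$ of that span with probability at most $5m/K^6$. If this happens for no pair $(i,j)$, then (b) holds. So (b) fails with probability at most $5m^2/K^5<1/4$.

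(c) For each $i$, the coefficients of $(\omega_{ij})_{j\ne i}$ in $\Omega_kd$ include a zero: at $j=k$ if $i\ne k$, and at $j=k+1$ if $i=k$. By (29), $\Omega_kd\sim\mathcal N(0,\nu I_m)$ with $\nu\ge K^{12}t\|d\|_\infty^2/m$.

A ball of radius $\rho\sqrt m$ has volume at most $(2\pi e\rho^2)^{m/2}$, and hence probability at most $(e\rho^2/\nu)^{m/2}$. Also, $mt\ge(1+P)^{N/m}$ by (11). So a given pair $(k,d)$ violates (c) with probability at most

$$\Big(\frac{36e\,m^2}{K^{12}}\Big)^{m/2}(1+P)^{-(N-m)/2}\,\|d\|_\infty^{-m}.$$

At most $2N(3r)^{N-1}$ integer vectors have $\|d\|_\infty=r$. Using $N\ge m+1$, $K\le2^m$ and $2N\le2^N$, we get

$$\sum_{k,d}\|d\|_\infty^{-m}\le K\cdot2N\,3^{N-1}(2M)^{N-m}\le12^NM^{N-m}.$$

Thus (c) fails with probability at most

$$\Big(\frac{36e\,m^2}{K^{12}}\Big)^{m/2}12^NK^{-10(N-m)}<\frac14,$$

since $N-m\ge N/3$ and $K^{10/3}>12$. The three failure probabilities sum to less than 1. ∎

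Fix such beams. The next lemma converts minimum distance into an entropy bound that does not depend on the constellation size.

**Lemma 3.** *Let $w$ take finitely many values in $\mathbb R^m$, at mutual distances at least $6\sqrt m$. Then $H(w\mid w+z)<1/m^2$.*

*Proof.* Let $y=w+z$, and let $\varphi$ be the density of $z$. Bound the conditional entropy by the cross entropy with the distribution proportional to $\varphi(y-w')$ on the support of $w$. Since $\log(1+\sum a_l)\le\sum\sqrt{a_l}$ for $a_l\ge0$,

$$H(w\mid y)\le\mathbb E\log\Big(1+\sum_{w'\ne w}\frac{\varphi(y-w')}{\varphi(y-w)}\Big)\le\mathbb E\sum_{w'\ne w}e^{-\|w-w'\|^2/8}.$$

For $r\ge1$, a volume argument shows that at most $(2r+3)^m\le5^{rm}$ values $w'$ satisfy $r\le\|w-w'\|/(6\sqrt m)<r+1$. The sum is therefore at most

$$\sum_{r\ge1}(5e^{-9/2})^{rm}\le2\cdot16^{-m}<1/m^2.\qquad∎$$

### Gaussian inputs and common variables

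Let the inputs $x_j\sim\mathcal N(0,PI_m)$ be independent of each other and of all the symbols. Put $c_j=x_j-p_j$ and $u_j=(u_{ij})_{i\ne j}$. Lemmas 2 and 3 give

$$H(u_j\mid p_j+z_j)<\frac1{m^2},\qquad H(d_k\mid w_k+x_k+z_k)<\frac1{m^2}.\tag{30}$$

Lemma 2(a) gives

$$I(u_j;c_j)\le\frac{\mathbb E\|p_j\|^2}{2P}\le\frac1{2m}.\tag{31}$$

Take $L$ independent copies of all these variables, and denote the resulting sequences in bold. Fix a prime $q>2M$. Let $\Phi$ be a uniformly random $\ell\times L$ matrix over $\mathbb F_q$, where $\ell=\lfloor L/(m^2\log q)\rfloor$.

We use the linear Slepian-Wolf theorem [17]. For i.i.d. pairs $(D,Y)$ with $D\in\mathbb F_q$ and $H(D\mid Y)<1/m^2$, the sequence $\mathbf D$ can be recovered from $(\Phi\mathbf D,\mathbf Y)$ with vanishing average error probability. This holds for continuous $Y$ as well: there are $e^{L(H(D\mid Y)+o(1))}$ conditionally typical candidates, and each wrong one has the correct hash with probability $q^{-\ell}$.

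Apply this to each coordinate of each $u_j$ and $d_k$ in (30). These integers are determined by their residues modulo $q$. There are finitely many coordinates, so we can fix one $\Phi$ for which all the recoveries succeed with probability $1-o(1)$.

The common variable of user $j$ is

$$A_j=\big(\mathbf c_j,\ (\Phi\mathbf u_{ij})_{i\ne j}\big).$$

The pairs $(A_j,\mathbf x_j)$ are independent across users. Write $A_{-k}=(A_j)_{j\ne k}$.

Given $A_{-k}$, receiver $k$ can form $\mathbf y_k-\sum_{j\ne k}h_{kj}\mathbf c_j=\mathbf w_k+\mathbf x_k+\mathbf z_k$. By (27) and the linearity of $\Phi$, it also knows the hash of each coordinate of $\mathbf d_k$. Similarly, $A_j$ and $\mathbf x_j+\mathbf z_j$ determine $\mathbf p_j+\mathbf z_j$ and the hashes of $\mathbf u_j$. Fano's inequality gives

$$H(\mathbf w_k\mid A_{-k},\mathbf y_k)=o(L),\qquad H(\mathbf u_j\mid A_j,\mathbf x_j+\mathbf z_j)=o(L).\tag{32}$$

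### Achievable rates

Treat $mL$ channel uses as one symbol. Use random superposition codes [3] with cloud centers $A_j$ and satellites $\mathbf x_j$. Receiver $k$ first decodes the other users' cloud centers jointly, then its own center, and then its own satellite. By the packing lemma, the common and private rates

$$R_j^c=I(A_j;\mathbf y_j\mid A_{-j}),\qquad R_j^p=I(\mathbf x_j;\mathbf y_j\mid A_1,\dots,A_K)$$

are achievable, provided that

$$\sum_{j\in\mathcal J}R_j^c\le I(A_{\mathcal J};\mathbf y_k\mid A_{\bar{\mathcal J}})\tag{33}$$

for all $k$ and all nonempty $\mathcal J\subseteq[K]\setminus\{k\}$. Here $\bar{\mathcal J}=[K]\setminus(\mathcal J\cup\{k\})$.

By (32), the total rate of user $j$ is

$$I(\mathbf x_j;\mathbf y_j\mid A_{-j})\ge I(\mathbf x_j;\mathbf y_j,\mathbf w_j\mid A_{-j})-o(L)=mLC-o(L).$$

It therefore remains to verify (33) for large $L$.

Given $A_j$, the variables $\mathbf x_j$ and $\mathbf u_j$ determine each other, by Lemma 2(b). The $m$ hashes in $A_j$ have total entropy at most $L/m$. So (31) and (32) give

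$$\begin{aligned}R_j^c&\le I(A_j;\mathbf x_j+\mathbf z_j)=mLC-I(\mathbf x_j;\mathbf x_j+\mathbf z_j\mid A_j)\\&=mLC-H(\mathbf u_j\mid A_j)+o(L)\\&\le L\Big(mC-\sum_{i\ne j}\mu_i+\frac3{2m}\Big)+o(L).\end{aligned}\tag{34}$$

Since the inputs are Gaussian,

$$\begin{aligned}I(A_{\mathcal J};\mathbf y_k\mid A_{\bar{\mathcal J}})&\ge h(\mathbf y_k\mid\mathbf x_{\bar{\mathcal J}})-h(\mathbf w_k+\mathbf x_k+\mathbf z_k)\\&\ge L\Big(\frac m2\log\frac{P\sum_{j\in\mathcal J}h_{kj}^2}{1+P}-H(w_k)\Big).\end{aligned}\tag{35}$$

By (28), (34) and (35), it suffices to show that

$$m|\mathcal J|C+\sum_{i=1}^K\big(m-1-|\mathcal J\setminus\{i\}|\big)\mu_i+\log m+\frac32<\frac m2\log\frac{P\sum_{j\in\mathcal J}h_{kj}^2}{1+P}.\tag{36}$$

Let $\Gamma=m^2C-\mu+\log m+\frac32$ and $\Gamma'=\frac m2\log\frac{mtP}{1+P}$. By (25) and (11),

$$\Gamma\le NC+\log(3e^{3/2}mK^{10})<NC+14\log K\le\Gamma'.$$

Suppose $|\mathcal J|=m$. The sum over $i$ in (36) equals $-\mu_k$. The left side is then at most $\Gamma+\log\lambda_k$, and the right side equals $\Gamma'+m\log\lambda_k$.

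Suppose $|\mathcal J|=m-r$ with $1\le r<m$. The coefficients of the $\mu_i$ are nonnegative and sum to $mr-1$. The left side is then at most $\Gamma-mr(C-\mu)\le\Gamma-mr/2$. The right side is at least $\Gamma'-\frac m2\log\frac m{m-r}\ge\Gamma'-mr/2$.

So (36) holds in both cases. Letting $L\to\infty$, every user achieves rate $C$ per channel use. ∎

## Appendix C: Proof of Theorem 4

Take reliable codes whose rates $R_i$ have a sum tending to (5). Let $w_i=\sum_{j\in I(i)}h_{ij}x_j$, and define

$$t_i=\tfrac2nh(x_i+\sigma_iz),\qquad t_i^*=\log2\pi e(P_i+\sigma_i^2),\qquad\phi_i=1-\rho_i^2-\sum_{j\in I(i)}h_{ij}^2\sigma_j^2.$$

Then $t_i\le t_i^*$, and $\phi_i\ge0$ by (3).

We use the genie of [1, App. A]. Receiver $i$ is given $x_{D(i)}$ and $x_i+\xi_i$, where $\xi_i$ is white Gaussian noise of variance $\sigma_i^2$ with correlation coefficient $\rho_i$ with $z_i$. Then

$$nR_i-o(n)\le h(x_i+\xi_i)-h(\xi_i)+h(x_i+w_i+z_i\mid x_i+\xi_i)-h(w_i+z_i\mid\xi_i).$$

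Bound the third term by its value for full-power Gaussian inputs, and the fourth by the entropy power inequality (EPI). For Gaussian inputs the sum of these bounds is $n$ times (5), because $\rho_i\sigma_i=1+Q_i$. Therefore

$$\sum_iR_i\le\sum_i\mathsf C\Big(\frac{P_i}{1+Q_i}\Big)+\frac{f(t)-f(t^*)}2+o(1),$$

where

$$f(t)=\sum_i\Big[t_i-\log\Big(2\pi e\phi_i+\sum_{j\in I(i)}h_{ij}^2e^{t_j}\Big)\Big].$$

The function $f$ is concave. Since (2) is strict,

$$\frac{\partial f}{\partial t_i}(t^*)=1-(P_i+\sigma_i^2)\sum_{j:\,i\in I(j)}\frac{h_{ji}^2}{1+Q_j-\rho_j^2}>0.$$

It follows that $t\to t^*$. Applying the EPI again,

$$h(w_i+z_i)\ge\frac n2\log\Big(2\pi e(\phi_i+\rho_i^2)+\sum_{j\in I(i)}h_{ij}^2e^{t_j}\Big)=\frac n2\log2\pi e(1+Q_i)-o(n).\tag{37}$$

Now $nR_i\le h(x_i+w_i+z_i)-h(w_i+z_i)+o(n)$, so $R_i\le\mathsf C(P_i/(1+Q_i))+o(1)$. Since the sum rate tends to (5), each $R_i$ tends to this bound.

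For $i\in\mathcal G$, let $v_i=\sum_{j\in\mathcal G\setminus\{i\}}h_{ij}x_j$. Revealing $x_{D(i)\setminus\mathcal G}$ to receiver $i$ gives

$$nR_i-o(n)\le h(x_i+v_i+w_i+z_i)-h(v_i+w_i+z_i).$$

The vector $w_i$ is independent of $x_{\mathcal G}$. By (37) and (14), we may replace $w_i+z_i$ by $\sqrt{1+Q_i}\,z$ in both entropies, at a cost of $o(n)$.

The right side is then the mutual information of user $i$ in the GIC on $\mathcal G$ with noise variances $1+Q_i$. Coding over blocks of length $n$ achieves the rates $\mathsf C(P_i/(1+Q_i))$ in that channel. Rescaling it to the form (1) gives the theorem. ∎

## Appendix D: Proof of Result 1

Take reliable codes of rates $R_j\le C=\mathsf C(P)$. Let $s=g\sum_jx_j+z$, where $z$ is fresh noise.

For $2\le k\le K-1$, give receiver $k$ the signal $s-gx_k$, which is independent of $x_k$. Subtracting it from $y_k$ leaves $x_k+r_k$, where $r_k=\sqrt2x_{k+1}+z_k-z$. Hence

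$$nR_k-o(n)\le\tfrac n2\log2\pi e(3P+2)-h(r_k\mid s,x_k).$$

The vector $r_k/\sqrt2$ is $x_{k+1}$ in unit Gaussian noise, so $H(x_{k+1}\mid r_k)=o(n)$. Therefore

$$h(r_k\mid s,x_k)\ge I(x_{k+1};r_k\mid s,x_k)+h(z_k)\ge H(x_{k+1}\mid s,x_k)+h(z_k)-o(n).$$

Combining the last two displays,

$$nR_k+H(x_{k+1}\mid s,x_k)\le n\big(C+\tfrac12\log3\big)+o(n).\tag{38}$$

All cross gains at receiver 1 equal $g$, so $I(x;s\mid x_1)=I(x;y_1\mid x_1)$. This gives

$$nR_1+I(x;s\mid x_1)\le n\,\mathsf C(P+mg^2P)+o(n)\le nC+n\,\mathsf C(mg^2)+o(n).\tag{39}$$

By the chain rule,

$$n\sum_{j\ge2}R_j-o(n)\le I(x;s\mid x_1)+nR_2+\sum_{k=2}^{K-1}H(x_{k+1}\mid s,x_k).$$

Substituting (38) and (39),

$$R_1+\sum_{j=3}^KR_j+\sum_{k=2}^{K-1}R_k\le(K-1)C+\frac{K-2}2\log3+\mathsf C(mg^2).$$

The left side has $2K-3$ terms, and each rate appears at most twice. It is therefore at least $(2K-3)C-2\big(KC-\sum_jR_j\big)$. Rearranging gives (12). ∎
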